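# Query Rewriting and Disjunct Selection with Existential Rules and Mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

The chase with disjunctive existential rules builds a tree, and a query is entailed when it holds on every branch. We ask when one branch is enough, if it must be chosen by a *selector*: a fixed case distinction, made of conjunctive queries and order comparisons, that assigns a disjunct to each trigger. We answer this question for Boolean unions of conjunctive queries (UCQs). With a disjunctive mapping, some selector preserves the answer on all source instances if and only if the query has a UCQ-rewriting on the source schema. With an arbitrary rule set, a query is UCQ-rewritable if and only if it has bounded derivation depth and some selector preserves its answer on all fact bases. The proof uses structural Ramsey theory, and the order cannot be dropped.

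Selectors also certify completeness. We show that deciding whether a source UCQ is complete for a query and a disjunctive mapping is 2NExpTime-complete, although a smallest counterexample may have non-elementary size. This gives an algorithm that outputs a source rewriting whenever one exists, which solves an open problem of Leclère, Mugnier and Pérution-Kihli. It also shows that containment of an arbitrary Boolean disjunctive datalog program in a frontier-guarded one is 2NExpTime-complete.

## 1 Introduction

Existential rules are used both to express ontologies and to specify mappings from a source schema to a target schema. A query can be answered by extending the data with the rules (the *chase*) or by compiling the rules into the query (*query rewriting*). For rules without disjunction, the link between the two techniques is well understood. A query can be rewritten into a union of conjunctive queries (UCQ) exactly when a bounded number of breadth-first chase rounds suffices to answer it. This is the bounded derivation depth property of Calì, Gottlob and Lukasiewicz (2009).

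In this paper, rule heads may contain *disjunction*, as in $\mathit{task}(x)\land \mathit{task}(y)\to \mathit{notAfter}(x,y)\lor \mathit{notAfter}(y,x)$. Such rules arise in expressive ontologies (Bourhis et al. 2016) and as inverses of mappings (Fagin et al. 2008). Their chase is a tree, with one branch for each way of choosing disjuncts.

Leclère, Mugnier and Pérution-Kihli (2023) gave a sound and complete rewriting operator for these rules, whose steps mirror chase steps. Their results show that bounded depth no longer explains rewritability: the chase of a mapping ends after one round, yet the existence of a UCQ-rewriting on the source schema is undecidable. Moreover, their operator may produce queries with target atoms forever, even when a source rewriting exists. They left open the design of an algorithm that finds this rewriting.

So what does rewritability mean on the chase side? We look at the branching of the chase instead of its depth, and ask:

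> *When can the chase tree be replaced by one branch, in which every trigger chooses its disjunct by a fixed query on the data?*

We call such a choice a *selector*. All triggers of a round choose simultaneously, without seeing each other's choices. The head-choices used in the study of chase termination (Gerlach and Carral 2023) are the selectors that ignore the data. To our knowledge, the question has not been considered before.

We obtain the following results, all for Boolean queries.

- A source UCQ is complete for a query and a mapping if and only if this is witnessed by a selector that only tests parts of that UCQ and compares terms (Theorem 2).
- With a mapping, one selected branch gives the right answer on all source instances if and only if a source UCQ-rewriting exists (Theorem 3). With an arbitrary rule set, UCQ-rewritability amounts to bounded depth together with a selector that preserves the answer (Theorem 4).
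- Completeness of a source UCQ with respect to a mapping is 2NExpTime-complete (Theorem 5). Hence source rewritings can be computed whenever they exist (Theorem 6), which solves Open Problem 4 of Leclère et al. (2023).
- Containment of a disjunctive datalog program in a frontier-guarded one is 2NExpTime-complete (Theorem 7). This was known when both programs are frontier-guarded (Barsukov, Pinsker and Rydval 2025).

Proofs that are only sketched in the text are given in full in the appendix.

## 2 Preliminaries

**Generalities.** We follow the terminology of Leclère et al. (2023). The set of predicates is finite, and a *term* is a constant or a variable. A *fact base* is a finite set of atoms. A *conjunctive query* (CQ) is a non-empty finite set of atoms, read as an existentially closed conjunction. A *UCQ* is a finite set of CQs, read as a disjunction.

In each argument we fix a finite set $C$ of constants that contains those of the rules and queries involved. The other terms are *ordinary*. Ordinary constants behave like variables with respect to entailment, so a *homomorphism* is only required to fix $C$. An atom set $I$ entails a UCQ $\mathcal Q$, written $I\models\mathcal Q$, if some CQ of $\mathcal Q$ maps to $I$ by a homomorphism.

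**Rules and mappings.** A *rule* has the form $R=B\to H_1\lor\dots\lor H_k$, where $B$ and the $H_i$ are non-empty finite atom sets, without equality or negation. The variables shared by $B$ and the head form the *frontier* $\mathrm{fr}(R)$, seen as a tuple. The other head variables are existentially quantified. Rule sets are finite.

A *trigger* on $I$ is a pair $(R,h)$ where $h$ maps $B$ to $I$. It is *satisfied* if $h$ extends to a homomorphism from some $H_i$ to $I$. A *model* of $F$ and $\mathcal R$ is a possibly infinite atom set $I\supseteq F$ that satisfies all its triggers. We write $F,\mathcal R\models\mathcal Q$ if every such model entails $\mathcal Q$. When $(\mathcal Q,\mathcal R)$ is clear, we then call $F$ *positive*, and otherwise *negative*. If a positive fact base maps to $F'$, then $F'$ is positive.

A *mapping* $\mathcal M$ is a rule set with bodies on a source schema $\mathcal S$ and heads on a disjoint target schema $\mathcal T$. In a pair $(\mathcal Q,\mathcal M)$, the UCQ $\mathcal Q$ is on $\mathcal T$.

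**Rewritings.** A UCQ $\mathcal P$ is *sound* if every fact base that entails it is positive, and *complete* if every positive fact base entails it. Completeness does not presuppose soundness. A sound and complete UCQ is a *UCQ-rewriting*. For a mapping, we take $\mathcal P$ and the fact bases on $\mathcal S$, and speak of a *UCQ-$\mathcal S$-rewriting*.

A *piece-rewriting step* with $B\to H_1\lor\dots\lor H_k$ takes $k$ variable-disjoint copies of available CQs and unifies a part of the $i$-th copy with a part of $H_i$, subject to a condition on existential variables. It returns the image, under the unifier, of $B$ and of the remaining query atoms. Let $W_0=\mathcal Q$, and let $W_{i+1}$ be $W_i$ together with all CQs obtained from it in one step. Each $W_i$ is finite up to renaming, and computable.

**Theorem 1** (Leclère et al. 2023, Theorem 3 and Proposition 1). *$F,\mathcal R\models\mathcal Q$ if and only if $F\models W_i$ for some $i$.*

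**Rounds and depth.** A *round* on $F$ chooses one disjunct $H_i$ for each trigger $(R,h)$ on $F$, and adds $h(H_i)$ with fresh existential variables. A *run* is a sequence $F_0\subseteq F_1\subseteq\cdots$ obtained by successive rounds. Its union is a model of $F_0$ and $\mathcal R$. For a mapping, $F_1$ is already a model. The pair $(\mathcal Q,\mathcal R)$ has *bounded depth* if there is $d$ such that $F_d\models\mathcal Q$ in every run from a positive fact base.

## 3 Selecting Disjuncts

An *ordered* fact base comes with an arbitrary linear order $<$ on its terms. Rules and queries do not see this order. A selector may use it, together with finitely many CQs.

**Definition 1** (Test, type). Let $\mathcal P$ be a UCQ and $\mathbf x$ a tuple of fresh variables. A *$\mathcal P$-test on $\mathbf x$* is obtained from a non-empty subset of a CQ of $\mathcal P$ by replacing some variables with elements of $\mathbf x\cup C$, not necessarily distinct, and quantifying the others existentially.

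The *$\mathcal P$-type* of a tuple $\mathbf a$ in an ordered fact base records the $\mathcal P$-tests that hold of $\mathbf a$, the equalities $a_i=a_j$ and $a_i=c$ with $c\in C$, and the comparisons $a_i<a_j$ between ordinary entries.

**Definition 2** (Selector). A *$\mathcal P$-selector* $\sigma$ for $\mathcal R$ assigns a disjunct of $R$ to each rule $R\in\mathcal R$ and each $\mathcal P$-type of length $|\mathrm{fr}(R)|$. For an ordered fact base $F$, we denote by $\sigma(F)$ the result of the round in which each trigger $(R,h)$ takes the disjunct assigned to the type of $h(\mathrm{fr}(R))$ in $F$. A *selector* is a $\mathcal P$-selector for some $\mathcal P$.

For fixed $\mathcal P$ and $C$, there are finitely many $\mathcal P$-selectors.

**Example 1** (Colorability). Consider the mapping $e(x,y)\to\hat e(x,y)$, $\;v(x)\to g(x)\lor r(x)$ of Leclère et al. (2023), and let $\mathcal Q$ ask for a monochromatic $\hat e$-edge. Let $\mathcal P$ consist of the CQ $\{e(x,y),e(y,z)\}$. One $\mathcal P$-selector chooses $g(x)$ if $\exists y\,e(x,y)$ holds, and $r(x)$ otherwise. If $F\not\models\mathcal P$, then $\sigma(F)$ has no monochromatic edge. Hence $\mathcal P$ is complete.

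**Example 2** (Ranking). Let $\mathcal S=\{v,e\}$ and let $\mathcal M$ consist of
$$e(x,y)\to\hat e(x,y),\qquad v(x)\land v(y)\to\ell(x,y)\lor\ell(y,x).$$
Let $\mathcal Q$ consist of the CQ $\{\hat e(x,y),\ell(x,y),\ell(y,z),\ell(z,x)\}$. The CQ $\{v(x),e(x,x)\}$ is sound. Let $\sigma$ choose $\ell(x,y)$ if $x\le y$, and $\ell(y,x)$ otherwise. Any match of $\mathcal Q$ in $\sigma(F)$ has $x=y=z$, so this CQ is also complete.

The order is needed here. The fact base $\{v(a),v(b),e(a,b),e(b,a)\}$ is negative, and exchanging $a$ and $b$ is an automorphism. A choice that is invariant under automorphisms produces both $\ell(a,b)$ and $\ell(b,a)$. It also produces $\ell(b,b)$, hence a match of $\mathcal Q$.

Each atom produced by a selector depends on a bounded part of the data. From now on, $m\ge1$ bounds the number of atoms and the number of variables in each CQ of $\mathcal P$.

**Lemma 1** (Locality). *Let $\sigma$ be a $\mathcal P$-selector. Let $b$ bound the number of atoms in a rule body, and $N$ the number of tests on a frontier. For every ordered $F$ and every $A\subseteq\sigma(F)$, there is $F'\subseteq F$ with $|F'|\le(b+mN)|A|$ such that $A$ maps to $\sigma(F')$.*

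*Proof.* Put $A\cap F$ into $F'$. For every other atom of $A$, take a trigger $(R,h)$ that produced it. Put into $F'$ the image of its body, and one match of each test that holds of $h(\mathrm{fr}(R))$. With the inherited order, this tuple has the same type in $F'$ as in $F$: true tests keep a match, and false tests remain false since $F'\subseteq F$. So the same disjunct is selected. ∎

In both examples, a selector proved that a UCQ is complete. Our main technical result is that such a proof always exists.

**Theorem 2** (Selection). *Let $\mathcal M$ be a mapping, $\mathcal Q$ a UCQ on $\mathcal T$, and $\mathcal P$ a UCQ on $\mathcal S$. The following are equivalent:*

1. *$\mathcal P$ is complete for $(\mathcal Q,\mathcal M)$.*
2. *There is a $\mathcal P$-selector $\sigma$ such that, for every ordered fact base $F$ on $\mathcal S$, $\sigma(F)\models\mathcal Q$ implies $F\models\mathcal P$.*

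*Proof.* (Sketch) Since $\sigma(F)$ is a model of $F$ and $\mathcal M$, (2) implies (1). Conversely, let $F\not\models\mathcal P$. A Ramsey theorem of Hubička and Nešetřil gives a much larger fact base $G\not\models\mathcal P$ with the following property: however disjuncts are assigned to the tuples of $G$, there is a copy of $F$ on which the assignment depends only on types.

By completeness, $G$ has a model that avoids $\mathcal Q$. We read an assignment off this model and restrict it to the copy, which gives a selector that works for $F$. If no selector worked for all fact bases, we could glue finitely many counterexamples into one fact base for which none works. See Appendix A. ∎

**Related work.** Using Ramsey theory to make a map depend only on types is the method of canonical functions (Bodirsky, Pinsker and Tsankov 2013; see also Klin et al. 2015). The idea of recording the parts of forbidden patterns comes from Cherlin, Shelah and Shi (1999) and Hubička and Nešetřil (2019).

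The closest work is by Barsukov, Pinsker and Rydval (2025), who combine these tools to decide containment in guarded monotone SNP, and our proof follows the same pattern. They construct a Ramsey class for each of the two sentences being compared, which relies on guardedness. We need one only for $\mathcal P$, and assume nothing about $(\mathcal Q,\mathcal M)$. For constraint satisfaction with a finite template, a related link between finite duality and definable solutions appears in Cuvelier and Morvan (2026).

## 4 When Is One Branch Enough?

A round never turns a positive fact base into a negative one, but a bad choice of disjuncts may do the opposite.

**Definition 3** (Exact selector). A selector $\sigma$ is *exact* for $(\mathcal Q,\mathcal R)$ if $\sigma(F)$ is negative for every negative ordered fact base $F$. For a mapping, it is *$\mathcal S$-exact* if this holds for the fact bases on $\mathcal S$.

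For a mapping, $\sigma(F)$ is a model. So $\mathcal S$-exactness says that $F,\mathcal M\models\mathcal Q$ if and only if $\sigma(F)\models\mathcal Q$, for every ordered source instance $F$.

**Theorem 3.** *A pair $(\mathcal Q,\mathcal M)$, with $\mathcal M$ a mapping, has a UCQ-$\mathcal S$-rewriting if and only if it has an $\mathcal S$-exact selector.*

*Proof.* Let $\mathcal P$ be a UCQ-$\mathcal S$-rewriting, and take $\sigma$ from Theorem 2. If $\sigma(F)\models\mathcal Q$, then $F\models\mathcal P$, so $F$ is positive.

Conversely, let $\sigma$ be $\mathcal S$-exact and let $F$ be positive. Order $F$, and apply Lemma 1 to a match of $\mathcal Q$ in $\sigma(F)$. This gives $F'\subseteq F$ with $\sigma(F')\models\mathcal Q$, whose size is bounded independently of $F$. By exactness, $F'$ is positive. Up to renaming of ordinary terms, there are finitely many positive source instances within this bound. Read as CQs, they form a UCQ-$\mathcal S$-rewriting. ∎

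For arbitrary rule sets, selectors are precisely what must be added to bounded depth.

**Theorem 4.** *A pair $(\mathcal Q,\mathcal R)$ has a UCQ-rewriting if and only if it has bounded depth and an exact selector.*

*Proof.* ($\Rightarrow$) Let $\mathcal P$ be a UCQ-rewriting.

We first bound the depth. Each CQ of $\mathcal P$, seen as a fact base, is positive, so every run from it eventually entails $\mathcal Q$. A fact base admits finitely many rounds, up to the names of fresh variables. By König's lemma, some number $d$ of rounds suffices for all runs from all CQs of $\mathcal P$.

Now let $F_0,F_1,\dots$ be a run from a positive fact base. Some $G_0\in\mathcal P$ maps to $F_0$. If $g$ maps $G_i$ to $F_i$, let each trigger $(R,h)$ on $G_i$ copy the choice made for $(R,g\circ h)$. The resulting $G_{i+1}$ maps to $F_{i+1}$. Since $G_d\models\mathcal Q$, we get $F_d\models\mathcal Q$.

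We next build the selector. Let $\hat A$ denote the atom set $A$ with each predicate $p$ replaced by a fresh copy $\hat p$. Let $\mathcal M$ be the mapping with the rule $p(\mathbf x)\to\hat p(\mathbf x)$ for each predicate $p$, and the rule $B\to\hat H_1\lor\dots\lor\hat H_k$ for each rule $B\to H_1\lor\dots\lor H_k$ of $\mathcal R$.

Suppose $F\not\models\mathcal P$. Then some model $I$ of $F$ and $\mathcal R$ does not entail $\mathcal Q$. By soundness of $\mathcal P$, it does not entail $\mathcal P$ either. So $F\cup\hat I$ is a model of $F$ and $\mathcal M$ that does not entail $\hat{\mathcal P}$. This shows that $\mathcal P$ is complete for $(\hat{\mathcal P},\mathcal M)$.

Take the selector given by Theorem 2, and read it as a selector $\sigma$ for $\mathcal R$. The target atoms produced with $\mathcal M$ form a copy of $\sigma(F)$. Hence $F\not\models\mathcal P$ implies $\sigma(F)\not\models\mathcal P$, and $\sigma$ is exact.

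($\Leftarrow$) Let $d$ bound the depth, let $\sigma$ be exact, and let $c=b+mN$ as in Lemma 1. Take a positive $F_0$ and set $F_{i+1}=\sigma(F_i)$, with arbitrary orders. Then $F_d$ contains the image $A_d$ of a CQ of $\mathcal Q$, and $A_d$ is positive.

Given a positive $A_{i+1}\subseteq F_{i+1}$, Lemma 1 yields $A_i\subseteq F_i$ such that $|A_i|\le c|A_{i+1}|$ and $A_{i+1}$ maps to $\sigma(A_i)$. So $\sigma(A_i)$ is positive, and by exactness so is $A_i$. Thus $F_0$ has a positive subset with at most $c^d\max_{Q\in\mathcal Q}|Q|$ atoms. We conclude as in Theorem 3. ∎

For a rewritable pair, $d$ rounds of $\sigma$ therefore decide the query, and iterating $\sigma$ forever builds a countermodel whenever there is one. For conjunctive rules, the only selector is exact, and we recover the classical equivalence.

**Example 3.** Neither condition implies the other, as two non-rewritable pairs from Leclère et al. (2023) show. Transitivity of $p$ with the query $p(a,b)$ has an exact selector but unbounded depth. The rule $p(x,y)\to t_1(x)\lor t_2(y)$ with the query $\{t_1(u),t_2(u)\}$ has depth 1, hence no exact selector. Seen as a mapping, it does have an $\mathcal S$-exact selector: always choose $t_1$.

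## 5 Computing Source Rewritings

Let $W_i^{\mathcal S}$ be the set of CQs of $W_i$ that use only source predicates. It is always sound. The difficulty is to recognize that it has become complete, and we first show that two natural criteria fail.

The first is to stop when $W_i^{\mathcal S}$ has been stable for long enough. No elementary waiting time is correct. Let $t_1=4$ and $t_{j+1}=\binom{t_j}{\lfloor t_j/2\rfloor}$. This sequence outgrows every tower of exponentials of fixed height.

**Proposition 1.** *For each $k\ge1$ there is a pair $(\mathcal Q,\mathcal M)$ with $O(k)$ symbols for which $P=\{v(x),e(x,x)\}$ is sound and incomplete, while every positive source instance with at most $t_k$ terms entails $P$. Moreover, $W_i^{\mathcal S}\equiv P$ whenever $i\geq 2$ and $5^i(k+1)\le t_k$.*

*Proof.* The mapping consists of $e(x,y)\to\hat e(x,y)$ and
$$v(x_1)\land\dots\land v(x_k)\to c_1(\mathbf x)\lor c_2(\mathbf x)\lor c_3(\mathbf x)\lor c_4(\mathbf x).$$
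For $j=1,\dots,4$, the query has the CQ
$$\{\hat e(x_0,x_1),\dots,\hat e(x_{k-1},x_k),\;c_j(x_0,\dots,x_{k-1}),\;c_j(x_1,\dots,x_k)\}.$$

Consider the digraph defined by $e$ on the $v$-terms of $F$. A *$j$-walk* is a walk with $j$ vertices. Call a coloring of the $j$-walks *good* if the initial and final $j$-walks of every $(j+1)$-walk have different colors. Then $F$ is negative if and only if its $k$-walks have a good 4-coloring. By Ramsey's theorem, applied to increasing $k$-tuples, a large enough loopless clique has none. So $P$ is incomplete.

We now use the arc-coloring argument of Harner and Entringer (1972). Take a good coloring $\gamma$ of the $j$-walks with $t_{i+1}$ colors, seen as the $\lfloor t_i/2\rfloor$-subsets of a set of size $t_i$. Color the walk $a_0\dots a_j$ with an element of $\gamma(a_0\dots a_{j-1})\setminus\gamma(a_1\dots a_j)$. This is a good coloring of the $(j+1)$-walks with $t_i$ colors. A loopless digraph with at most $t_k$ vertices has a good $t_k$-coloring of its 1-walks, hence a good 4-coloring of its $k$-walks.

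Finally, one rewriting step that merges all variables gives $\{v(x),\hat e(x,x)\}$, and a second step gives $P$. By induction, the CQs of $W_i$ have at most $5^i(k+1)$ terms. Those on $\mathcal S$ are positive, so they entail $P$ in the stated range. ∎

The second criterion is to enlarge the query into one that is closed under rewriting. Call a UCQ $\mathcal I$ on $\mathcal S\cup\mathcal T$ an *invariant* if:

- $\mathcal Q\models\mathcal I$;
- $F,\mathcal M\models\mathcal I$ implies $F\models\mathcal I$, for all $F$ on $\mathcal S\cup\mathcal T$;
- the CQs of $\mathcal I$ on $\mathcal S$ are sound for $(\mathcal Q,\mathcal M)$.

The source part of an invariant is a UCQ-$\mathcal S$-rewriting. However, not every rewriting arises in this way.

**Proposition 2.** *The pair of Example 2 has a UCQ-$\mathcal S$-rewriting but no invariant.*

*Proof.* Let $\mathcal I$ be an invariant, and let $n\ge3$ exceed the number of atoms of each of its CQs. Let $K$ consist of the atoms $v(a_i)$ and $e(a_i,a_j)$, $i\ne j$, on variables $a_1,\dots,a_n$. In a model of $K$ and $\mathcal M$ that avoids $\mathcal Q$, the relation $\ell$ on the $a_i$ is reflexive, total, antisymmetric and without 3-cycles. So it is a linear order.

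Hence $K$, extended with an $\ell$-cycle through all the $a_i$, is positive and entails $\mathcal I$. The match misses an atom of the cycle. By symmetry, $K$ extended with any $\ell$-path through all the $a_i$ entails $\mathcal I$. Every model of $K$ and $\mathcal M$ entails $\mathcal Q$ or contains such a path. So $K,\mathcal M\models\mathcal I$, and therefore $K\models\mathcal I$. This contradicts soundness, since $K$ is a negative source instance. ∎

Selectors provide the missing certificates.

**Theorem 5.** *Deciding whether a UCQ $\mathcal P$ on $\mathcal S$ is complete for $(\mathcal Q,\mathcal M)$, with $\mathcal M$ a mapping, is 2NExpTime-complete. It can be done in nondeterministic time $2^{n^{O(m)}}$, where $n$ is the input size. Hardness holds even if $\mathcal P$ is a single sound CQ.*

*Proof.* There are at most $N=n\,2^m(n+1)^m=n^{O(m)}$ tests on a frontier. A $\mathcal P$-selector is therefore a table of size $2^{n^{O(m)}}$, which we guess.

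If it violates Point 2 of Theorem 2, some ordered $F$ has $F\not\models\mathcal P$ and $\sigma(F)\models\mathcal Q$. By Lemma 1, the same holds for a subset of $F$ with $n^{O(m)}$ atoms. Up to renaming, there are $2^{n^{O(m)}}$ ordered fact bases of that size, and each is checked by brute force in time $2^{n^{O(m)}}$.

The lower bound follows from a theorem of Bourhis and Lutz (2016); see Appendix B. ∎

**Algorithm 1** (Source rewriting). For $i=0,1,2,\dots$:

1. Compute $W_i^{\mathcal S}$.
2. Decide whether $W_i^{\mathcal S}$ is complete for $(\mathcal Q,\mathcal M)$.
3. If so, return a minimal subset of $W_i^{\mathcal S}$ that is equivalent to it.

**Theorem 6.** *Algorithm 1 halts if and only if $(\mathcal Q,\mathcal M)$ has a UCQ-$\mathcal S$-rewriting, and it then returns a minimal one.*

*Proof.* An output is sound by Theorem 1, and complete by Step 2. Suppose that $\mathcal P$ is a UCQ-$\mathcal S$-rewriting. Each of its CQs is a positive source instance. By Theorem 1, it entails a CQ of some $W_i$, which must be on $\mathcal S$. As $\mathcal P$ is finite, $\mathcal P\models W_i^{\mathcal S}$ for some $i$, and this $W_i^{\mathcal S}$ is complete. ∎

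In particular, the existence of a UCQ-$\mathcal S$-rewriting is semi-decidable. No such algorithm can also report all negative cases, since the problem is undecidable (Leclère et al. 2023, Theorem 6).

**Program containment.** A Boolean *disjunctive datalog program* on $\mathcal S$ is a pair $\Pi=(\mathcal Q,\mathcal R)$ in which each head disjunct is a single atom, without existential variables and with a predicate outside $\mathcal S$. For $F$ on $\mathcal S$, we write $F\models\Pi$ if $F,\mathcal R\models\mathcal Q$. We write $\Pi_1\subseteq\Pi_2$ if $F\models\Pi_1$ implies $F\models\Pi_2$ for all such $F$. A program is *frontier-guarded* if, in every rule, the variables of each head atom occur together in some body atom. A UCQ is a frontier-guarded program without rules.

**Theorem 7.** *Given a Boolean disjunctive datalog program $\Pi_1$ and a frontier-guarded one $\Pi_2$, deciding $\Pi_1\subseteq\Pi_2$ is 2NExpTime-complete.*

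*Proof.* (Sketch) A mapping can guess a model of $\Pi_1$, while its query detects violated rules. Thanks to guardedness, a model of $\Pi_2$ can be made part of the source data, where a UCQ detects violated rules. Theorem 5 then applies. See Appendix B. ∎

**Related work.** Containment is undecidable for datalog (Shmueli 1993). It is 2ExpTime-complete for datalog in a UCQ (Chaudhuri and Vardi 1997), and decidable for datalog in guarded datalog (Bourhis, Krötzsch and Rudolph 2015). These decidability results rely on tree-like counterexamples, which are not available with disjunction. With disjunction, 2NExpTime-completeness was known when both programs are monadic (Bourhis and Lutz 2016) or both are frontier-guarded (Barsukov et al. 2025, through the correspondence of Bienvenu et al. 2014). Theorem 7 removes the guardedness of $\Pi_1$ at no cost in complexity.

## 6 Perspectives

For Boolean UCQs, finite rewritability means that a bounded number of rounds along one selected branch of the chase is enough. Several questions remain.

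1. Is it decidable whether a given mapping has an $\mathcal S$-exact selector for *every* UCQ? By Theorem 3, this asks whether the analogue of finite unification sets for mappings can be recognized.
2. Is there a notion of selector that characterizes rewritability into datalog?
3. Does Theorem 7 extend to containment in conjunctive regular path queries? Our proof uses the bound on the size of matches of $\mathcal P$.

# Appendix

## A Proofs of Section 3

We first state the Ramsey theorem that we use. Let $L$ be a finite relational signature with a binary symbol $<$, and let $\mathcal O$ be the class of finite $L$-structures that are linearly ordered by $<$. Substructures are induced, and an embedding is an isomorphism onto a substructure.

A structure is *irreducible* if any two distinct elements occur together in a tuple of some relation. A *homomorphism-embedding* is a homomorphism that restricts to an embedding on every irreducible substructure. For $\mathcal K\subseteq\mathcal O$, a structure has a *$\mathcal K$-completion* if it has a homomorphism-embedding into a member of $\mathcal K$.

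The class $\mathcal K$ has *strong amalgamation* if any two members that agree on the intersection of their domains are substructures of a common member. It is *locally finite* if for every $\mathbf A_0\in\mathcal O$ there is $n$ such that a finite structure $\mathbf A$ has a $\mathcal K$-completion whenever:

- (a) $\mathbf A$ has a homomorphism-embedding into $\mathbf A_0$;
- (b) every irreducible substructure of $\mathbf A$ is in $\mathcal K$;
- (c) every substructure of $\mathbf A$ with at most $n$ elements has a $\mathcal K$-completion.

**Theorem 8** (Hubička and Nešetřil 2019, Theorems 2.1 and 2.3). *Let $\mathcal K\subseteq\mathcal O$ be closed under isomorphisms and substructures, have strong amalgamation, and be locally finite. For all $\mathbf A,\mathbf B\in\mathcal K$ and $r\ge1$, there is $\mathbf D\in\mathcal K$ such that every $r$-coloring of the copies of $\mathbf A$ in $\mathbf D$ is constant on those contained in some copy of $\mathbf B$.*

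Fix $\mathcal Q$, $\mathcal M$, $\mathcal P$ and $C$. Tests and types refer to $\mathcal P$, and the fact bases $F,G,U,V$ below are on $\mathcal S$. The *Boolean type* of a fact base is the set of tests without free variables that hold in it. It determines whether $\mathcal P$ is entailed, and it is part of the type of every tuple.

Let $X$ be a set of ordinary terms. A test applied to a tuple from $X\cup C$ amounts to a pair $(E,\theta)$, where $E$ is a non-empty subset of a CQ of $\mathcal P$ and $\theta$ is a partial map from the variables of $E$ to $X\cup C$. We call it a test *anchored in $X$*. It holds in $U$ if $\theta$ extends to a homomorphism from $E$ to $U$. It involves at most $m$ terms of $X$.

**Lemma 2** (Gluing). *For $i=1,2$, let $X_i$ be a set of ordinary terms that contains those of $U_i$. Suppose that $U_1$ and $U_2$ satisfy the same tests anchored in $X_1\cap X_2$. Then $U_1\cup U_2$ and $U_i$ satisfy the same tests anchored in $X_i$.*

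*Proof.* By symmetry, take $i=1$. A test that holds in $U_1$ holds in the union. Conversely, let $(E,\theta)$ be anchored in $X_1$, and let $h\supseteq\theta$ map $E$ to $U_1\cup U_2$. Let $E_2$ be the set of atoms that $h$ does not send into $U_1$. We may assume that it is non-empty.

Let $\theta_2$ be the restriction of $h$ to the variables of $E_2$ that it sends into $X_1\cup C$. Since $h(E_2)\subseteq U_2$, the test $(E_2,\theta_2)$ is anchored in $X_1\cap X_2$ and holds in $U_2$. So it holds in $U_1$, by some homomorphism $h_2$.

Define $h'$ as $h_2$ on the variables of $E_2$, and as $h$ elsewhere. It agrees with $h$ on every variable that $h$ sends into $X_1\cup C$. These include the domain of $\theta$ and all variables of $E\setminus E_2$. Hence $h'$ extends $\theta$ and maps $E$ to $U_1$. ∎

Let $L$ consist of $<$ and of a $j$-ary symbol $[\varphi]$ for each test $\varphi$ on $(x_1,\dots,x_j)$, $1\le j\le m$. For a fact base $U$ and a finite linearly ordered set $X$ of ordinary terms, let $U[X]$ be the $L$-structure on $X$ in which $[\varphi]$ contains the tuples that satisfy $\varphi$ in $U$. For the Boolean type $\kappa$ of some fact base, let $\mathcal K_\kappa$ be the class of structures isomorphic to some $U[X]$ with $U$ of Boolean type $\kappa$. Together, $\kappa$ and $U[X]$ determine which tests anchored in $X$ hold in $U$.

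**Lemma 3.** *$\mathcal K_\kappa$ satisfies the hypotheses of Theorem 8.*

*Proof.* Closure under isomorphisms and substructures is clear.

For strong amalgamation, let $U_1[Y_1]$ and $U_2[Y_2]$ agree on $Y_1\cap Y_2$. Rename the ordinary terms of $U_i$ outside $Y_i$ with fresh variables. By Lemma 2, $U_1\cup U_2$ has Boolean type $\kappa$, and both structures are substructures of $(U_1\cup U_2)[Y_1\cup Y_2]$. Here the order is any common linear extension of the two orders.

For local finiteness, take $n=m+m^2$, and let $\mathbf A$ satisfy (a)–(c). Regard its domain $X$ as a set of variables. Let $U$ be the union of a copy of $\psi(\mathbf b)$ for each symbol $[\psi]$ and each $\mathbf b\in[\psi]^{\mathbf A}$, and of a copy of each test in $\kappa$. Every copy has its own fresh existential variables. By (a), the relation $<^{\mathbf A}$ is acyclic, and we extend it to a linear order on $X$. The identity is then a homomorphism from $\mathbf A$ to $U[X]$, and $U$ satisfies every test in $\kappa$.

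By (b), every irreducible substructure of $\mathbf A$ is linearly ordered. So its order agrees with that of $U[X]$, and all its substructures are irreducible. It remains to prove two claims:

- if a test $\varphi$ without free variables holds in $U$, then $\varphi\in\kappa$;
- if $\mathbf a$ lies in an irreducible substructure of $\mathbf A$ and $\mathbf a\in[\varphi]^{U[X]}$, then $\mathbf a\in[\varphi]^{\mathbf A}$.

We treat them together, with $\mathbf a$ empty in the first case. A match of $\varphi(\mathbf a)$ in $U$ lies in the union $U'$ of at most $m$ copies. Let $Z\subseteq X$ consist of the entries of $\mathbf a$ and of the tuples to which these copies are attached. Then $|Z|\le n$. By (c), there is a homomorphism-embedding $g$ from $\mathbf A|_Z$ into some $V[X']$, with $V$ of Boolean type $\kappa$.

For each copy $\psi(\mathbf b)$ in $U'$, we have $V\models\psi(g(\mathbf b))$. The copies share no existential variable, so $g$ extends to a homomorphism from $U'$ to $V$. Hence $V\models\varphi(g(\mathbf a))$. In the first case, this means that $\varphi\in\kappa$. In the second, $g$ is an embedding on the entries of $\mathbf a$, so $\mathbf a\in[\varphi]^{\mathbf A}$. ∎

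**Lemma 4.** *If $\mathcal P$ is complete and $F\not\models\mathcal P$ is an ordered fact base, then $\sigma(F)\not\models\mathcal Q$ for some $\mathcal P$-selector $\sigma$.*

*Proof.* Let $X$ be the ordered set of ordinary terms of $F$, let $\kappa$ be the Boolean type of $F$, and let $\mathbf B=F[X]$. Let $k$ be the largest size of a frontier. A *table of width $j$* assigns a disjunct of $R$ to each $R\in\mathcal M$ and each tuple of length $|\mathrm{fr}(R)|$ over $\{1,\dots,j\}\cup C$. Let $r$ be the number of tables of width at most $k$.

*Step 1: a Ramsey structure.* Let $\mathbf A_1,\dots,\mathbf A_s$ be the non-empty substructures of $\mathbf B$ with at most $k$ elements. Set $\mathbf B_0=\mathbf B$, and obtain $\mathbf B_i\in\mathcal K_\kappa$ by applying Theorem 8 to $\mathbf A_i$, $\mathbf B_{i-1}$ and $r$. Write $\mathbf B_s=U[X']$, with $U$ of Boolean type $\kappa$. Passing successively to copies of $\mathbf B_{s-1},\dots,\mathbf B_0$ gives the following property.

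(∗) For every $r$-coloring of the subsets of $X'$ of size at most $k$, there is an embedding $f:\mathbf B\to U[X']$ such that $f(Y)$ and $f(Y')$ have the same color whenever $\mathbf B|_Y\cong\mathbf B|_{Y'}$ and $|Y|\le k$.

*Step 2: a negative fact base.* Call an atom *irrelevant* if it is not an instance of any atom occurring in $\mathcal P$. Let $G$ be $U$ together with all irrelevant source atoms over $X'\cup C$. Irrelevant atoms occur in no match of $\mathcal P$, and $U\not\models\mathcal P$. So $G\not\models\mathcal P$. By completeness, some model $J$ of $G$ and $\mathcal M$ does not entail $\mathcal Q$.

Every embedding $f:\mathbf B\to U[X']$, extended by the identity on $C$, maps $F$ to $G$. Indeed, let $\alpha\in F$. If $\alpha$ is irrelevant, so is $f(\alpha)$, because $f$ is injective and fixes $C$. Otherwise, $\alpha$ is itself a test anchored in $X$, so $f(\alpha)\in U$.

*Step 3: the selector.* For $R\in\mathcal M$ and a tuple $\mathbf b$ over $X'\cup C$ of length $|\mathrm{fr}(R)|$, let $\chi(R,\mathbf b)$ be the first disjunct of $R$ that holds in $J$ when the frontier is sent to $\mathbf b$. If none holds, take the first disjunct. Color each set $\{y_1<\dots<y_j\}\subseteq X'$, $j\le k$, with the table obtained from $\chi$ by reading $i$ as $y_i$. Take $f$ from (∗).

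Let $\mathbf a$ and $\mathbf a'$ be tuples over $X\cup C$, of length $|\mathrm{fr}(R)|$, with the same type in $F$. They have the same constants of $C$ in the same positions. Moreover, $a_i\mapsto a'_i$ is an isomorphism between the substructures of $\mathbf B$ on their ordinary entries. By (∗), $\chi(R,f(\mathbf a))=\chi(R,f(\mathbf a'))$. We can thus let $\sigma$ assign $\chi(R,f(\mathbf a))$ to $R$ and the type of $\mathbf a$. On the remaining types, $\sigma$ is arbitrary.

For each trigger $(R,h)$ on $F$, the pair $(R,f\circ h)$ is a trigger on $G$, and it is satisfied in $J$. So the disjunct selected for $(R,h)$ holds in $J$ at $f(h(\mathrm{fr}(R)))$. Distinct triggers introduce distinct fresh variables, hence $f$ extends to a homomorphism from $\sigma(F)$ to $J$. It follows that $\sigma(F)\not\models\mathcal Q$. ∎

**Proof of Theorem 2.** (2 ⇒ 1) If $F$ is positive, the model $\sigma(F)$ entails $\mathcal Q$, so $F\models\mathcal P$.

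(1 ⇒ 2) Let $\kappa$ be the Boolean type of a fact base that does not entail $\mathcal P$. We claim that some $\mathcal P$-selector $\sigma_\kappa$ satisfies $\sigma_\kappa(F)\not\models\mathcal Q$ for all ordered $F$ of Boolean type $\kappa$.

Otherwise, choose for each of the finitely many $\mathcal P$-selectors $\sigma$ an ordered $F_\sigma$ of Boolean type $\kappa$ with $\sigma(F_\sigma)\models\mathcal Q$. Rename these fact bases so that they share no ordinary term. Let $F^*$ be their union, with an order that extends the given orders on ordinary terms.

By repeated use of Lemma 2, $F^*$ has Boolean type $\kappa$, and every tuple of $F_\sigma$ has the same type in $F^*$ as in $F_\sigma$. So $\sigma(F_\sigma)$ maps to $\sigma(F^*)$. Hence $\sigma(F^*)\models\mathcal Q$ for every $\sigma$, while $F^*\not\models\mathcal P$. This contradicts Lemma 4.

Finally, every type includes a Boolean type $\kappa$. Let $\sigma$ act on it as $\sigma_\kappa$ when $\sigma_\kappa$ is defined, and arbitrarily otherwise. This selector satisfies Point 2. ∎

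## B Proofs of Section 5

Call the predicates of a program outside $\mathcal S$ *auxiliary*, and give each such $p$ a fresh companion $\bar p$. For a rule $R=B\to A_1\lor\dots\lor A_k$, let $\mathrm{viol}(R)$ be the CQ $B\cup\{\bar A_1,\dots,\bar A_k\}$. For $\Pi=(\mathcal Q_0,\mathcal R)$, let
$$\mathcal V_\Pi=\mathcal Q_0\cup\{\mathrm{viol}(R)\mid R\in\mathcal R\}.$$

Suppose that $F\not\models\Pi$, and let $Z$ be a finite set containing the terms of $F$ and the constants of $\Pi$. Take a model of $F$ and $\mathcal R$ that avoids $\mathcal Q_0$, and keep only $F$ and the auxiliary atoms over $Z$. This is still such a model. Add $\bar p(\mathbf a)$ for each auxiliary atom $p(\mathbf a)$ over $Z$ that it lacks. The result does not entail $\mathcal V_\Pi$. We call it an *annotation of $F$ over $Z$*.

The next construction is standard. A variant appears in the undecidability proof of Leclère et al. (2023).

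**Lemma 5.** *From a program $\Pi$ on $\mathcal S$, one can build in polynomial time a pair $(\mathcal Q,\mathcal M)$ with source schema $\mathcal S\cup\{\mathit{dom}\}$ such that, for every UCQ $\mathcal P$ on $\mathcal S$, $\Pi\subseteq\mathcal P$ if and only if $\mathcal P$ is complete for $(\mathcal Q,\mathcal M)$.*

*Proof.* Let $C_0$ consist of the constants of $\Pi$ and one more constant $c_0$. The mapping copies each source predicate $s$, including $\mathit{dom}$, to $\hat s$. For each auxiliary $p$, it has the rule
$$\mathit{dom}(c_0)\land \mathit{dom}(x_1)\land\dots\land \mathit{dom}(x_j)\to p(\mathbf x)\lor\bar p(\mathbf x).$$
To obtain $\mathcal Q$, take each CQ of $\mathcal V_\Pi$, put hats on its source predicates, and add $\widehat{\mathit{dom}}(t)$ for each $t$ among its variables and $C_0$.

Given a source instance $F$, let $Z=\{t\mid \mathit{dom}(t)\in F\}$, and let $F|_Z$ be the set of its $\mathcal S$-atoms over $Z$. We claim that $F$ is positive if and only if $C_0\subseteq Z$ and $F|_Z\models\Pi$.

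If $C_0\not\subseteq Z$, no round on $F$ produces a match of $\mathcal Q$. Assume now that $C_0\subseteq Z$. If $F|_Z\not\models\Pi$, then $F\cup\hat F$, together with an annotation of $F|_Z$ over $Z$, is a model of $\mathcal M$ that avoids $\mathcal Q$.

Conversely, let $J$ be a model of $F$ and $\mathcal M$ that avoids $\mathcal Q$. Let $I$ consist of $F|_Z$ and the unbarred auxiliary atoms of $J$ over $Z$. Then $I\not\models\mathcal Q_0$. If a trigger $(R,h)$ on $I$ were unsatisfied, $J$ would contain the companions of all its head atoms, and would match the CQ built from $\mathrm{viol}(R)$. So $I$ is a model of $\mathcal R$, and $F|_Z\not\models\Pi$. This proves the claim.

If $\Pi\subseteq\mathcal P$, the claim shows that $\mathcal P$ is complete. For the converse, given $F\models\Pi$, add $\mathit{dom}$-atoms on $C_0$ and on all terms of $F$. The result is positive, so $F\models\mathcal P$. ∎

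**Lower bounds in Theorems 5 and 7.** Containment of a Boolean monadic disjunctive datalog program in a Boolean CQ $P$ is 2NExpTime-hard (Bourhis and Lutz 2016, Theorem 3 and its proof). Taking the bodies of the goal rules as $\mathcal Q_0$ gives a program in our sense. This proves hardness in Theorem 7 and, by Lemma 5, in Theorem 5.

Adding $\hat P$ to the query of Lemma 5 makes $P$ sound. It does not change whether $P$ is complete, because the hatted atoms produced by a round on $F$ are exactly $\hat F$. ∎

**Upper bound in Theorem 7.** We may assume that $\Pi_1$ and $\Pi_2$ share no auxiliary predicate. Let $C_2$ be the set of constants of $\Pi_2$. Let $\mathcal S'$ extend $\mathcal S$ with $p$ and $\bar p$ for each auxiliary predicate $p$ of $\Pi_2$. Then $\mathcal P=\mathcal V_{\Pi_2}$ is a UCQ on $\mathcal S'$.

Let $F'$ be a fact base on $\mathcal S'$. An $\mathcal S$-atom $\alpha\in F'$ is *decided* if $F'$ contains $p(\mathbf a)$ or $\bar p(\mathbf a)$ for every such $p$ and every tuple $\mathbf a$ over $\mathrm{terms}(\alpha)\cup C_2$. Let $\mathrm{dec}(F')$ be the set of decided atoms.

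We build a program $\Pi_1'$ on $\mathcal S'$ such that $F'\models\Pi_1'$ if and only if $\mathrm{dec}(F')\models\Pi_1$. Replace each $s\in\mathcal S$ in $\Pi_1$ by a fresh predicate $s'$, and add the rules
$$p(\mathbf x)\to p^?(\mathbf x),\qquad \bar p(\mathbf x)\to p^?(\mathbf x),\qquad s(\mathbf x)\land\bigwedge_{p,\,\mathbf y}p^?(\mathbf y)\to s'(\mathbf x),$$
where the $p^?$ are fresh and $\mathbf y$ ranges over the tuples from $\mathbf x\cup C_2$. We show that $\Pi_1\subseteq\Pi_2$ if and only if $\Pi_1'\subseteq\mathcal P$.

($\Leftarrow$) Let $F\not\models\Pi_2$, and let $F'$ be an annotation of $F$ for $\Pi_2$ over $\mathrm{terms}(F)\cup C_2$. Then $F'\not\models\mathcal P$, so $F'\not\models\Pi_1'$. Since $\mathrm{dec}(F')=F$, we get $F\not\models\Pi_1$.

($\Rightarrow$) Let $F'\not\models\mathcal P$ and $F=\mathrm{dec}(F')$. Call an atom *covered* if its terms lie in $\mathrm{terms}(\alpha)\cup C_2$ for some $\alpha\in F$. Let $I$ consist of $F$ and the covered unbarred auxiliary atoms of $F'$. As $I\subseteq F'$, it does not entail the query of $\Pi_2$.

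Consider a trigger $(R,h)$ on $I$, with $R$ a rule of $\Pi_2$. All atoms of $I$ are covered, so by frontier-guardedness the image of each head atom is covered. Hence $F'$ contains this image or its companion. It does not contain all the companions, since $\mathrm{viol}(R)$ has no match in $F'$. So the image of some head atom is in $I$. Thus $F\not\models\Pi_2$, hence $F\not\models\Pi_1$ and $F'\not\models\Pi_1'$.

Finally, apply Lemma 5 to $\Pi_1'$, and then Theorem 5. The resulting instance has size $n$ exponential in the size of the two programs, while the bound $m$ for $\mathcal P$ is polynomial. So $2^{n^{O(m)}}$ is doubly exponential. ∎
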